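# Sparse Gradient Decoding: Tolerating Stragglers while Reading Few Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient code lets a master recover the full gradient from any $n-s$ of $n$ workers, each holding a fraction $(s+1)/n$ of the data. We ask how many of the surviving messages the master has to read. At least $n/(s+1)$ are needed just to cover the data. For all $n$ and $s$, we construct a code of optimal load in which $\lfloor n/(s+1)\rfloor+7$ messages always suffice. In particular, eight are enough whenever $s\ge n/2$. The usual cyclic placement cannot achieve this with any coefficients: it loses a factor of two in a wide range of parameters, and an unbounded factor for almost all $s$.

## 1 Introduction

We study the number of messages that the master of a gradient code has to read. The question already appears with five workers, five partial gradients $g_1,\dots,g_5$ and one straggler. In the cyclic repetition scheme of Tandon, Lei, Dimakis and Karampatziakis [11], worker $W_i$ sends a combination of $g_i$ and $g_{i+1}$, and the master combines the four messages that arrive.

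Suppose instead that $W_1,W_2,W_3$ send $\frac12g_1+g_2$, $g_2-g_3$ and $\frac12g_1+g_3$, as in the opening example of [11], while $W_4$ and $W_5$ both send $g_4+g_5$. Every worker still computes two partial gradients, but now three messages always suffice. Two of the first three give $g_1+g_2+g_3$, and one of the last two gives the rest. On the cyclic placement, no choice of coefficients achieves this.

We call the worst-case number of messages read the *fan-in*. A gradient code is a factorization $AB=\mathbf 1$, in which the rows of $B$ are the encoders and the rows of $A$ are the decoders. Tandon et al. determined how sparse the rows of $B$ can be. Our question is **how sparse the rows of $A$ can be at the same time**.

If $s+1$ divides $n$, their fractional repetition scheme has the ideal fan-in $n/(s+1)$. Otherwise one can imitate the example above and run a cyclic code on the leftover workers, but that adds up to $s$ messages. We show that the true price of indivisibility lies between $1/2$ and $7$ messages, for every $n$ and $s$.

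The construction rests on a small device. Let $g$ be the full gradient, and let $y,z,z'$ be combinations of partial gradients. One triple of workers sends
$$z,\qquad z+y,\qquad z+2y,$$
and another sends
$$z',\qquad z'+(y-g),\qquad z'+2(y-g).$$
Two survivors in each triple reveal $g$ with four messages. On a given partition, we can arrange for none, one or all three workers of a triple to be idle. Choosing how often all three are idle lets us move small amounts of load from one part of the cluster to another. We use such triples to join codes of constant dimension into a chain. The load is balanced along the whole chain, while each decoder uses only one short piece of it.

We also show that a new placement is necessary, and we nearly determine the best fan-in on the cyclic one. The proofs are collected in the appendix.

### 1.1 The Effects of Fan-in

Each message is as long as the model. The master's download and its decoding arithmetic are therefore both proportional to the number of messages it reads. Tandon et al. report that incoming connections at the master were often their bottleneck.

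With a code of small fan-in, workers announce that they have finished, and the master fetches only the messages it needs. The content of a message never depends on who straggles. Even a master that could tell the survivors what to send would have to hear from $\lceil n/(s+1)\rceil$ of them. By our main theorem, such feedback can save at most six messages.

### 1.2 Related Work

The general constructions of optimal load use MDS codes and decode from $n-s$ messages [11, 10, 5]. In [11] and [10], any $n-s$ rows of $B$ are independent. Two distinct decoders then jointly involve more than $n-s$ workers, so for $s\ge1$ the fan-in exceeds $(n-s)/2$ however $A$ is chosen.

The binary codes of Charalambides, Mahdavifar and Hero [2] and of Ou-azzou, Kissami and Bergou [9] decode by adding at most $\lceil n/(s+1)\rceil$ messages. They give up optimal load to do so. Some worker holds at least a fraction $1/\lfloor n/(s+1)\rfloor$ of the data, which is all of it when $s\ge n/2$.

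The closest in aim is the group-based scheme of Wang et al. [12]. It finds disjoint groups of workers that cover the data exactly, so that the master can sometimes decode from one group. When every group contains a straggler, it falls back on a dense code. We know of no earlier optimal-load construction whose worst-case fan-in is $O(n/(s+1))$ for all parameters.

Several ideas come from elsewhere. Fan-in is an analogue of locality in storage codes [4]. Section 4 uses cyclic base orderings of matroids [6], the end-to-end layout of intervals found in [5, 12], and the duality of flows and cuts familiar from span programs for connectivity [7]. The lower bounds there use two matroid theorems [8, 3], and one count resembles the argument for long cycles in tough graphs [1].

## 2 Preliminaries

### 2.1 Notation

There are $n$ workers, $k$ partitions of equal size, and up to $s<n$ stragglers. We write $d=s+1$ and $[n]=\{1,\dots,n\}$. The symbol $\mathbf 1$ denotes an all-ones row vector or matrix, and $\|a\|_0$ is the number of non-zero entries of $a$.

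### 2.2 The General Setup

A code is a matrix $B\in\mathbb R^{n\times k}$ with rows $b_i$. Worker $W_i$ sends $\sum_jB_{ij}g_j$, and it *holds* partition $j$ if $B_{ij}\ne0$. A *decoder* is a row vector $a$ with $aB=\mathbf 1$.

**Condition 1 (Sparse B-Span).** For every $I\subseteq[n]$ with $|I|=n-s$, there is a decoder $a$ with $\operatorname{supp}(a)\subseteq I$ and $\|a\|_0\le t$.

These decoders are the rows of $A$, and the *fan-in* of $B$ is the least such $t$. For $t=n-s$ this is the B-Span condition of [11].

Every partition needs at least $d$ holders, since otherwise all of them could straggle. So the average row of $B$ has at least $kd/n$ non-zeros [11, Theorem 1]. We say that $B$ has *optimal load* if every row has exactly $kd/n$ non-zeros. Every partition then has exactly $d$ holders.

Section 3 lets us choose the placement freely, and Section 4 fixes it to be cyclic. Section 5 compares the resulting numbers.

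## 3 Free Placements

Let $t^*(n,s)$ be the least fan-in of an optimal-load code, over all $k$. The workers used by a decoder must cover the data. If $d\nmid n$ they overlap, and the first theorem shows that this overlap cannot be small.

**Theorem 1 (Lower Bound on A's density).** For all $s<n$, we have $t^*(n,s)\ge n/d$. If $d\nmid n$, then $t^*(n,s)\ge n/d+\frac12$.

The five-worker example meets the second bound with equality. We now turn to constructions, starting with the essential range $d<n<2d$.

### 3.1 Linked Cell Scheme

Let $r=n-d$, so that $0<2r<n$, and take $k=2n$. Each row of $B$ must have $2r$ zeros, and any $r+1$ workers must be able to decode. The workers are organized as follows.

- There are $m$ *cells* in a row, and cell $\ell$ has a *dimension* $\rho_\ell$. For $\ell<m$, *link* $\ell$ joins cells $\ell$ and $\ell+1$.
- If $r\le7$, take $m=1$ and $\rho_1=r$. Otherwise take $m\ge2$ with $5m-2\le r\le5m+2$. Give the inner cells dimension 3, and the two end cells dimensions in $\{3,4,5\}$, so that in either case
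$$\sum_{\ell=1}^m\rho_\ell+2(m-1)=r. \tag{1}$$
- The workers are divided into *units*, each of which is a *single* worker or a *triple*. Every unit lies in one cell. Every triple is also attached to one link adjacent to its cell.

The next lemma provides a schedule for the zeros of $B$.

**Lemma 1.** The $n$ workers can be arranged in this way, and in each column $j\in[2n]$ some units can be declared *present* and some triples *active*, so that:

1. in each column, cell $\ell$ has exactly $\rho_\ell$ present units;
2. in each column, every link has exactly one active triple, and that triple is present;
3. every single is present in $2r$ columns, and every triple $e$ is active in $x_e\le2r$ columns and present in $6r-2x_e$ columns.

Given such a schedule, Algorithm 1 chooses the coefficients.

> **Algorithm 1: Construction of $B=B_{link}$**
>
> 1. Number the units $e=1,2,\dots$. For a unit $e$ in cell $\ell$, put $v_e=(1,e,\dots,e^{\rho_\ell-1})$ and draw an independent standard Gaussian $\gamma_e$.
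> 2. For each link, define a row vector $y\in\mathbb R^{2n}$ whose $j$th entry is the number of the triple active on that link in column $j$.
> 3. Decide who *rests* in each column. A present single rests, and all three workers of an active triple rest. A triple $e$ is present but inactive in $3(2r-x_e)$ columns. In these its workers take turns, one resting in each column.
> 4. Index the workers of a triple by $\lambda\in\{0,1,2\}$, and a single by $\lambda=0$. Give worker $\lambda$ of unit $e$ in cell $\ell$ the row
> $$b_{e,\lambda}=v_eZ_\ell+\gamma_e\mathbf 1+\lambda\,(y-e\mathbf 1), \tag{2}$$
> where $y$ belongs to the link of $e$. For a single, the last term is absent.
> 5. Choose column $j$ of $Z_\ell\in\mathbb R^{\rho_\ell\times2n}$ so that every worker of cell $\ell$ resting in column $j$ has a zero there.

The three rows of an active triple agree in column $j$, because $y(j)=e$. Step 5 therefore imposes one equation for each present unit. This is a square Vandermonde system, so it has a unique solution. Every worker rests in exactly $2r$ columns.

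**Theorem 2.** Let $d<n<2d$. With probability 1, the matrix $B_{link}$ has optimal load and satisfies Condition 1 with $t=8$.

The proof finds the decoder by counting the survivors in each unit and solving one linear system of constant size. This takes $O(n)$ operations, so $A$ need not be stored.

### 3.2 Adding Fractional Repetition

For general $n$, write $n=qd+r$ with $0\le r<d$. If $r=0$, the fractional repetition scheme has fan-in $q$. If $r>0$, we use $2n$ partitions as follows.

- Run the linked cell scheme on $d+r$ workers and $2(d+r)$ partitions.
- Split the other workers into $q-1$ groups of size $d$, and give each group its own $2d$ partitions.
- Every worker in such a group sends the sum of the group's partial gradients.

Every worker holds $2d$ partitions, which is optimal. Each group has a survivor, so the master reads one message per group and at most eight others. Together with Theorem 1, this gives our main result.

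**Theorem 3.** If $s+1$ divides $n$, then $t^*(n,s)=n/(s+1)$. For all other $s<n$,
$$\frac n{s+1}+\frac12\;\le\;t^*(n,s)\;\le\;\left\lfloor\frac n{s+1}\right\rfloor+7 .$$

## 4 The Cyclic Placement

We now require $k=n$ and $\operatorname{supp}(b_i)=\{i,\dots,i+s\}$ modulo $n$, as in [11], but allow any real coefficients. Let $t_{cyc}(n,s)$ be the least fan-in of such a code, and let $\delta=\gcd(n,d)$.

On this placement, the decoders span a space of dimension only $s+1$. The stragglers can therefore force the master to use any decoder of minimal support that they wish. This leads to three lower bounds.

**Theorem 4 (Lower Bounds for the Cyclic Placement).**

(a) For all $s<n$, we have $t_{cyc}(n,s)\ge 2n/(d+\delta)$.

(b) If $d$ divides $n+1$, then $t_{cyc}(n,s)!\ge d$.

(c) As $n\to\infty$, for all but $o(n)$ values of $s$, we have $t_{cyc}(n,s)\ge(1-o(1))\log_3\ln n$.

For example, when $n=2s+1$, the cyclic placement needs $\Omega(\log n/\log\log n)$ messages, while the linked cell scheme needs at most eight. By (c) and Theorem 3, the ratio $t_{cyc}/t^*$ tends to infinity for almost all $s$.

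### 4.1 Series-Parallel Scheme

The cyclic placement still allows a fan-in far below that of MDS coefficients. The construction has three steps.

- Split the workers into $\delta$ *chains* of the form $i,\ i+d,\ \dots,\ i+(n/\delta-1)d$ modulo $n$.
- Make the workers of each chain the edges of a series-parallel graph, in which the holders of every partition form a spanning tree.
- Let $B_{ij}$ be the signed flow on edge $i$ when every non-root vertex sends one unit to a fixed root along the tree of partition $j$.

Any cut that contains no straggler gives a decoder. The appendix builds the graphs so that a small cut of this kind always exists.

**Theorem 5.** For all $s<n$,
$$t_{cyc}(n,s)\le2\lfloor n/d\rfloor+2\lceil\log_2(d/\delta)\rceil .$$

Suppose that $d/\delta\to\infty$ and $n/(d\log d)\to\infty$. Then Theorems 4(a) and 5 give $t_{cyc}=(2+o(1))\,n/d$, whereas $t^*=(1+o(1))\,n/d$.

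## 5 Numerical Comparison

The table evaluates the bounds for $n=1000$; its entries are not measurements. Every scheme in it has optimal load. "Hybrid" is the scheme of Section 3.2 with an MDS code in place of the linked cells.

| $s$ | MDS decoding, $n-s$ | Hybrid | $t_{cyc}$ (Theorems 4(a), 5) | $t^*$ (Theorem 3) |
|---|---|---|---|---|
| 50 | 950 | 50 | 39 to 50 | 21 to 26 |
| 100 | 900 | 100 | 20 to 32 | 11 to 16 |
| 200 | 800 | 200 | 10 to 24 | 6 to 11 |
| 500 | 500 | 500 | 4 to 20 | 3 to 8 |

## 6 Conclusion

Both factors of $AB=\mathbf 1$ can be sparse at once. For every $n$ and $s$, the rows of $B$ can meet their lower bound exactly while the rows of $A$ come within an additive constant of theirs. The cyclic placement cannot do this.

We have not determined the best constant in Theorem 3. For the cyclic placement with $n=2s+1$, our bounds differ by a factor of order $\log\log n$. We have also not studied the numerical conditioning of the codes, or the fan-in of the shorter messages of Ye and Abbe [13].

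## 7 Appendix - Proofs

### 7.1 Proof of Theorem 1

Let $w=kd/n$ be the row weight of $B$. For a row $a$ of $A$, let $h_j$ be the number of holders of $j$ in $\operatorname{supp}(a)$. Since $aB=\mathbf 1$, every $h_j$ is at least 1. Double counting gives
$$\sum_{j=1}^k(h_j-1)=\Big(\|a\|_0-\frac nd\Big)w. \tag{3}$$
This proves the first claim.

Now suppose that every row of $A$ has weight less than $n/d+\frac12$. By (3), for each row $a$, fewer than $w/2$ columns have $h_j\ge2$. So if $a(i)\neq0$, more than half of the non-zero entries of $b_i$ equal $1/a(i)$. A row has at most one such majority value, which we call $\mu_i$. Hence every row $a$ of $A$ that uses worker $i$ has $a(i)=1/\mu_i$.

Take any $i,j$ with $B_{ij}\ne0$, and let the other $s$ holders of $j$ straggle. The corresponding row of $A$ satisfies $a(i)B_{ij}=1$, so $B_{ij}=\mu_i$. Thus, for every row $a$ of $A$, all non-zero products $a(i)B_{ij}$ equal 1. The equation $aB=\mathbf 1$ then says that $h_j=1$ for all $j$. By (3), $\|a\|_0=n/d$, so $d$ divides $n$. ∎

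### 7.2 Proof of Lemma 1

Write $p_e=2r$ for a single and $p_e=6r-2x_e$ for a triple. We first choose the units and integers $x_e\in[r,2r]$ so that
$$\sum_{e\text{ in cell }\ell}p_e=2n\rho_\ell,\qquad \sum_{e\text{ on link }\ell}x_e=2n. \tag{4}$$

**Choosing the units.** Treat $\ell=1,\dots,m-1$ in order. Let $R_\ell$ be $2n\rho_\ell$ minus the sum of $p_e$ over the triples already in cell $\ell$. It is even, and we maintain $R_\ell\ge2r$, which holds for $\ell=1$.

Write $R_\ell=2r\sigma+p$ with an integer $\sigma\ge0$ and $2r\le p<4r$. Put into cell $\ell$ exactly $\sigma$ singles, and one triple attached to link $\ell$ with $x=3r-p/2$. Then $x$ is an integer with $r<x\le2r$, and cell $\ell$ satisfies (4).

Let $h=\lceil(2n-x)/(2r)\rceil$. Since $n>2r$, we have $h\ge2$, and so
$$rh\le2r(h-1)<2n-x\le2rh .$$
Hence $2n-x$ is a sum of $h$ integers in $[r,2r]$. Put $h$ triples with these values of $x_e$ into cell $\ell+1$, attached to link $\ell$. This link now satisfies (4). The values $p_e$ of the new triples add up to
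$$6rh-2(2n-x)<2n-x+6r<2n+5r .$$
As $\rho_{\ell+1}\ge3$, we get $R_{\ell+1}>4n-5r>2r$, as required.

It remains to complete cell $m$. Suppose that $n'$ workers have been used so far. Add up $p_e$ over the singles and $p_e+2x_e=6r$ over the triples. The total is $2rn'$. By the equations of (4) already established and by (1), it also equals
$$2n\sum_\ell\rho_\ell-R_m+4n(m-1)=2nr-R_m .$$
So $R_m=2r(n-n')$, and $n'<n$ because $R_m>0$. We place the remaining $n-n'$ workers in cell $m$ as singles, which completes (4).

**Choosing the columns.** We use König's theorem: a bipartite multigraph of maximum degree $\Delta$ has a proper edge colouring with $\Delta$ colours. Note that $p_e<2n$ for every unit and $x_e\le p_e$ for every triple.

Treat the cells in order. For cell $\ell$, form a bipartite multigraph between its units and $\rho_\ell$ slots. First join each of its triples $e$ on link $\ell-1$ to the first slot by $x_e$ *marked* edges. Then add edges until every unit $e$ has degree $p_e$ and every slot has degree $2n$. This is possible by (4).

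Colour the edges properly with the colours $[2n]$. Declare a unit present in column $j$ if it has an edge of colour $j$, and active if that edge is marked. Every slot sees every colour, so each column has exactly $\rho_\ell$ present units. Unit $e$ is present in $p_e$ columns.

If $\ell>1$, the one triple of cell $\ell-1$ on link $\ell-1$ has already been made active in some set of $x$ columns. The $2n-x$ marked edges share a slot, so they have distinct colours. Rename the colours so that these are exactly the other $2n-x$ columns. Link $\ell-1$ then has exactly one active triple in every column.

Finally, if $\ell<m$, make the one triple $e$ of cell $\ell$ on link $\ell$ active in any $x_e$ of the columns where it is present. ∎

### 7.3 Proof of Theorem 2

With probability 1, the numbers $\gamma_e$ together with 1 are linearly independent over $\mathbb Q$. Assume that they are.

Let $I$ be a set of $n-s=r+1$ survivors. Call a unit *alive* if it has a worker in $I$, and call a triple *doubled* if it has at least two. By (2), two surviving rows of a doubled triple $f$ span the vector $y-f\mathbf 1$, where $y$ belongs to its link.

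If some link has two doubled triples $f\ne f'$, then four rows span $(f-f')\mathbf 1$, and we are done. So assume that each link has at most one. Call a link *known* if it has a doubled triple, and *unknown* otherwise.

Let cell $\ell$ have $N_\ell$ alive units and $u_\ell$ adjacent unknown links. We claim that some cell satisfies
$$N_\ell\ge\rho_\ell+u_\ell+1. \tag{5}$$
Otherwise, since each link is adjacent to two cells, (1) gives
$$|I|\le\sum_\ell N_\ell+2\,\#\{\text{known}\}\le\sum_\ell\rho_\ell+2\,\#\{\text{unknown}\}+2\,\#\{\text{known}\}=r,$$
which is a contradiction.

Fix a cell satisfying (5). Choose $\rho_\ell+u_\ell+1$ of its alive units, and one survivor $(e,\lambda_e)$ from each. For each adjacent known link, also choose two survivors of its doubled triple. The number of chosen workers is at most $\rho_\ell+1$ plus twice the number of adjacent links. This is at most $3+1+4$ for an inner cell, $5+1+2$ for an end cell, and $7+1$ when $m=1$. So we have chosen at most eight workers.

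If $e$ is attached to a known link with doubled triple $f$, put $b'_e=b_{e,\lambda_e}-\lambda_e(y-f\mathbf 1)$. Otherwise put $b'_e=b_{e,\lambda_e}$. Each $b'_e$ lies in the span of the chosen rows. Let $Y$ consist of the rows of $Z_\ell$ and the vectors $y$ of the adjacent unknown links. By (2),
$$b'_e=w_eY+(\gamma_e+\eta_e)\mathbf 1\qquad\text{for some } w_e\in\mathbb Z^{\rho_\ell+u_\ell},\ \eta_e\in\mathbb Z .$$
There are $\rho_\ell+u_\ell+1$ vectors $w_e$, so $\sum_ec_ew_e=0$ for some rationals $c_e$, not all zero. Then
$$\sum_ec_eb'_e=\Big(\sum_ec_e(\gamma_e+\eta_e)\Big)\mathbf 1 ,$$
and the scalar is non-zero by our assumption on the $\gamma_e$. This proves Condition 1 with $t=8$.

Every worker rests in $2r$ columns, so every row has at most $2d$ non-zeros. Condition 1 forces each of the $2n$ columns to have at least $d$ non-zeros. Hence every row has exactly $2d$, and the load is optimal. ∎

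### 7.4 Proof of Theorem 4

We use standard matroid terminology and two known results.

- **Lemos and Oxley [8].** A connected matroid with at least two elements, whose largest circuit and largest cocircuit have sizes $c$ and $c^*$, has at most $cc^*/2$ elements.
- **Seymour (see [3]).** If $C$ is a largest circuit of a connected matroid $N$, then every circuit of $N/C$ has fewer than $|C|$ elements. Dually, deleting a largest cocircuit of a connected matroid leaves only smaller cocircuits.

Let $B$ be a code on the cyclic placement with fan-in $t$, and let $V=\{a: aB\in\operatorname{span}(\mathbf 1)\}$. Define a matroid $M$ on $[n]$ by letting $\operatorname{rk}(X)$ be the dimension of the projection of $V$ to the coordinates in $X$. Put
$$\sigma(X)=\operatorname{rk}(X)-|X|\,d/n .$$

**Lemma 2.** The matroid $M$ has rank $d$, its cocircuits have at most $t$ elements, and $\sigma(X)\ge0$ for all $X$. In particular, $M$ has no loops.

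The values of $\sigma$ on the components of $M$ add up to $\sigma([n])=0$, so each of them is zero. Fix a component $X_0$, of rank $d_0$. Then $|X_0|=d_0n/d$, so $d_0$ is a positive multiple of $d/\delta$.

**Part (a).** If $d=n$, the claim is $t\ge1$. Otherwise $|X_0|\ge2$. Circuits in $X_0$ have at most $d_0+1$ elements, so the Lemos–Oxley bound gives $d_0n/d\le(d_0+1)t/2$. Hence
$$t\ge\frac{2n}d\cdot\frac{d_0}{d_0+1}\ge\frac{2n}{d+\delta}.$$

**A decomposition.** Build a tree with root $X_0$ as follows. At a node $X$, choose a largest cocircuit $C_X$ of the restriction $M|X$. The children of $X$ are the components of $M|(X\setminus C_X)$.

By Seymour's result, $|C_X|\le t-i$ at depth $i$, so the depth is at most $t-1$. The ranks of the children of $X$ add up to $\operatorname{rk}(X)-1$, and their sizes add up to $|X|-|C_X|$. In particular, the tree has $d_0$ nodes.

**Part (b).** Here $\delta=1$, so $X_0=[n]$ and $d_0=d$. Let $q=(n+1)/d\ge2$ and $\tau(X)=q\operatorname{rk}(X)-|X|$. For non-empty $X$ we have $\operatorname{rk}(X)\ge|X|d/n>|X|/q$, so $\tau(X)$ is a positive integer. At the root, $\tau=1$.

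For a node $X$ at depth $i\le t-2$, the values of $\tau$ on its children add up to
$$\tau(X)-q+|C_X|\le\tau(X)+t-i-2\le(t-i-1)\,\tau(X).$$
So the sum of $\tau$ over any level is at most $(t-1)!$, and this also bounds the number of nodes on that level. There are at most $t$ levels, whence $d\le t!$.

**Part (c).** Let $n\ge3$. Call $d$ *typical* if, for every positive integer $u\le n^{1/3}$, the distance from $ud/n$ to the nearest integer is at least $1/(u^2\ln n)$.

As $d$ runs over $[n]$, the residue of $ud$ modulo $n$ takes each multiple of $\gcd(u,n)$ exactly $\gcd(u,n)$ times. So at most $2n/(u^2\ln n)+u$ values of $d$ fail for a given $u$. Summing over $u$ shows that all but $o(n)$ values of $d$ are typical. Fix a typical $d$. Since ranks are integers and $\sigma\ge0$,
$$\sigma(X)\ge\frac1{|X|^2\ln n}\qquad\text{whenever }1\le|X|\le n^{1/3}. \tag{6}$$
In particular, $|X_0|>n^{1/3}$.

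The values of $\sigma$ on the children of $X$ add up to $\sigma(X)-1+|C_X|d/n\le\sigma(X)+t$. By induction on the depth, this sum is at most $t^2$ at every node.

Walk from the root to a leaf, always moving to a largest child. Let the sizes met be $u_0>\dots>u_h$. Then $h<t$, and $u_h\le t$ because a leaf equals its cocircuit. Put $L=t\sqrt{2\ln n}$. If $u_{i+1}\le n^{1/3}$, then by (6) the $i$th node has at most $t^2u_{i+1}^2\ln n$ children. Hence
$$u_i\le t+t^2u_{i+1}^3\ln n\le L^2u_{i+1}^3,\qquad\text{that is,}\qquad Lu_i\le(Lu_{i+1})^3 .$$
Iterating from the last index $i$ with $u_i>n^{1/3}$ gives $n^{1/3}\le(Lt)^{3^t}$. If $t>\ln n$ there is nothing to prove. Otherwise this inequality gives $3^t=\Omega(\ln n/\ln\ln n)$, which proves (c). ∎

#### 7.4.1 Proof of Lemma 2

The rows $b_1,\dots,b_{n-s}$ are in echelon form. So the left kernel of $B$ has dimension at most $s$, and $\dim V\le d$.

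Let $S_j$ be the set of the $d$ holders of partition $j$. For each $i\in S_j$, some decoder vanishes on $S_j\setminus\{i\}$, and it must be non-zero at $i$. Thus $V$ projects onto $\mathbb R^{S_j}$. It follows that $\dim V=d$ and that every $S_j$ is a basis of $M$. Averaging $\operatorname{rk}(X)\ge|X\cap S_j|$ over $j$ gives $\sigma(X)\ge0$.

Let $C$ be a cocircuit, and let $F$ be a basis of the hyperplane $[n]\setminus C$, so that $|F|=s$. Some decoder $a$ with $\|a\|_0\le t$ vanishes on $F$. For $i\in C$, the set $F\cup\{i\}$ is a basis, and no non-zero vector of $V$ vanishes on a basis. Hence $C\subseteq\operatorname{supp}(a)$ and $|C|\le t$. ∎

### 7.5 Proof of Theorem 5

A *run* is a sequence of $u\ge1$ consecutive workers of a chain. Its *type* is the pair $(\nu,p)$ with $ud=\nu n+p$ and $1\le p\le n$. The intervals held by these workers lie end to end around the cycle. So every partition has $\nu$ or $\nu+1$ holders in the run, and exactly $\nu+1$ if $p=n$.

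A *network* for a run is a graph with two terminals whose edges are the workers of the run. It is built recursively, together with its *width*. A single worker is an edge between the terminals, of width 1. A longer run is cut into two runs, of types $(\nu_1,p_1)$ and $(\nu_2,p_2)$, and their networks are joined:

- in parallel if $p_1+p_2\le n$. Then $\nu=\nu_1+\nu_2$, and the width is the sum of the two widths.
- in series if $p_1+p_2>n$. Then $\nu=\nu_1+\nu_2+1$, and the width is the larger of the two widths.

**Lemma 3.** Consider a run of type $(\nu,p)$.

1. Every network for it has $\nu+2$ vertices. If a partition has $\nu+1$ holders in the run, they form a spanning tree. If it has $\nu$, they form a spanning forest of two trees, each containing one terminal.
2. Some network for it has width at most $\lfloor n/d\rfloor+\lceil\log_2(\nu+1)\rceil$.
3. In a network of width $w$, let $F$ be an edge set that does not connect all the vertices. Then some non-empty proper vertex set has a boundary that avoids $F$ and has at most $2w$ edges.

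A whole chain has type $(d/\delta-1,n)$. Give each chain a network as in part 2. Its width $w$ is at most $\lfloor n/d\rfloor+\lceil\log_2(d/\delta)\rceil$, and the holders of each partition form a spanning tree in it.

Choose a root in each network, orient the edges arbitrarily, and define $B$ by tree flows as in Section 4.1. Every tree edge carries non-zero flow, so $B$ has the cyclic support. Let $T$ be a non-empty set of non-root vertices of one network. For every partition, the net flow out of $T$ is $|T|$. Therefore
$$\sum_{i\text{ leaving }T}b_i-\sum_{i\text{ entering }T}b_i=|T|\,\mathbf 1. \tag{7}$$

Since $s<d$, some chain contains fewer than $d/\delta$ stragglers. These edges cannot connect its $d/\delta+1$ vertices. Take the vertex set given by part 3, and replace it by its complement if it contains the root. Then (7) gives a decoder that uses at most $2w$ survivors. ∎

#### 7.5.1 Proof of Lemma 3

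**Part 1.** We use induction on the construction. The claim is clear for one edge, and the vertex count follows from the formulas for $\nu$. Suppose that a partition has $\nu_1+\epsilon_1$ and $\nu_2+\epsilon_2$ holders in the two parts, where $\epsilon_1,\epsilon_2\in\{0,1\}$. The total is $\nu$ or $\nu+1$.

In a parallel join this forces $\epsilon_1+\epsilon_2\le1$. A tree and a two-tree forest then combine into a tree, and two such forests combine into a two-tree forest. In a series join it forces $\epsilon_1+\epsilon_2\ge1$. Two trees then combine into a tree, and a tree and a two-tree forest combine into a two-tree forest. Each resulting two-tree forest separates the terminals.

**Part 2.** We use induction on the length $u$ of the run. If $\nu=0$, any network has width at most $u\le\lfloor n/d\rfloor$. Let $\nu\ge1$, and cut off the last worker, which has type $(0,d)$.

If $p\le d$, the rest has type $(\nu-1,n+p-d)$. The join is in series, and the bound follows by induction.

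If $p>d$, the rest has type $(\nu,p-d)$. The join is in parallel and adds 1 to the width. Put $h=\lceil\nu/2\rceil$, and cut the rest after its first $\lfloor hn/d\rfloor$ workers. This is a proper cut, because $d\le hn\le\nu n<(u-1)d$. The first piece has type $(h-1,p_1)$ with $p_1>n-d\ge p-d$. A parallel join would require $p_1<p-d$, so this join is in series. The first entry of each piece's type is then at most $\lfloor\nu/2\rfloor$. The bound follows by induction, since
$$\lceil\log_2(\lfloor\nu/2\rfloor+1)\rceil=\lceil\log_2(\nu+1)\rceil-1 .$$

**Part 3.** We prove two statements by induction on the construction. At least one of them applies to $F$.

(i) *If $F$ does not connect the terminals, some cut separating them avoids $F$ and has at most $w$ edges.* This is clear for one edge. In a parallel join, $F$ connects the terminals of neither part, and we unite the two cuts. In a series join, $F$ fails to connect the terminals of some part, and we use the cut of that part.

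(ii) *If $F$ connects a vertex $v$ to neither terminal, some non-empty set of non-terminal vertices has a boundary that avoids $F$ and has at most $2w$ edges.* If, within one of the two parts, $v$ is connected to neither terminal of that part, apply induction to that part. Otherwise the join is in series, and $v$ equals or is connected to the middle vertex. The middle vertex is then connected to neither terminal. Apply (i) to both parts, and unite the two sides that contain the middle vertex. The boundary of this set avoids $F$ and has at most $2w$ edges. ∎
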